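\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\spec}{\mathrm{sp}}

\title{A short proof that Galerkin eigenvalues approximate the spectrum of a bounded self-adjoint preconditioned operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\A,\B:V\to V^{\#}$ be bounded self-adjoint operators from a real Hilbert space to its dual, with $\B$ coercive. Gergelits, Nielsen and Strako\v{s} showed, for coercive $\A$, that the eigenvalues of the Galerkin matrices $\bB_n^{-1}\bA_n$ come arbitrarily close to each point of the spectrum of $\B^{-1}\A$, provided that the discretization spaces approximate every element of $V$.

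We prove this in a few lines from Bessel's inequality and the invertibility of coercive operators, a fact that is already needed to form $\B^{-1}$. The proof uses no convergence of operators, no weak compactness and no approximate eigenvectors, and $\A$ may be indefinite. Spectral inclusion in this generality is classical, and the contribution is the shorter proof. For scalar diffusion operators with bounded coefficients, the same inequality yields a direct proof of the known pairing between the matrix eigenvalues and the local ranges of the coefficient ratio.
\end{abstract}

\noindent\textbf{Keywords}: operator preconditioning, generalized spectrum, Galerkin method, spectral inclusion, Bessel's inequality.

\section{Introduction.}
\label{sec:intro}

The papers \cite{Nie09,Ger19,Ger21} study the operator $-\nabla\cdot(k\nabla u)$ preconditioned by the Laplacian or, more generally, by $-\nabla\cdot(g\nabla u)$. Let $\Omega\subset\mathbb{R}^d$ be a bounded domain, and let $k$ and $g$ be bounded measurable real functions on $\overline\Omega$, with $g$ uniformly positive. In weak form the two operators are
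\begin{equation}\label{eq:pde}
\langle \A u,v\rangle=\int_\Omega k\,\nabla u\cdot\nabla v,\qquad
\langle \B u,v\rangle=\int_\Omega g\,\nabla u\cdot\nabla v,\qquad u,v\in H_0^1(\Omega).
\end{equation}

This is an instance of the following setting, which we assume throughout. The space $V$ is a real Hilbert space with dual $V^{\#}$. The linear operators $\A,\B:V\to V^{\#}$ are bounded and self-adjoint, the latter meaning that $\langle\A u,v\rangle$ and $\langle\B u,v\rangle$ are symmetric in $u$ and $v$. The operator $\B$ is coercive. We write $\spec(\B^{-1}\A)$ for the set of $\lambda\in\mathbb{C}$ for which $\B^{-1}\A-\lambda\I$ has no bounded inverse on the complexification of $V$.

A subspace $V_n\subset V$ with a finite basis $\phi_1,\dots,\phi_N$, $N=N(n)\ge1$, determines the Galerkin matrices
\begin{equation}\label{eq:matrices}
[\bA_n]_{ij}=\langle\A\phi_j,\phi_i\rangle,\qquad
[\bB_n]_{ij}=\langle\B\phi_j,\phi_i\rangle,\qquad i,j=1,\dots,N.
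\end{equation}
The main theorem of Gergelits, Nielsen and Strako\v{s} \cite[Corollary~4.3]{Ger21} assumes that $\A$ is also coercive and that
\begin{equation}\label{eq:approx}
\lim_{n\to\infty}\ \inf_{v\in V_n}\|w-v\|=0\qquad\text{for every } w\in V.
\end{equation}
It states that every neighbourhood of a point of $\spec(\B^{-1}\A)$ contains an eigenvalue of $\bB_n^{-1}\bA_n$ for some $n$. We prove this for all sufficiently large $n$, and without coercivity of $\A$, as Theorem~\ref{th:main}. The idea is that a gap around $\lambda$ in the matrix spectra makes $(\B^{-1}\A-\lambda\I)^2$ coercive.

Section~\ref{sec:facts} recalls the two standard facts that we use. Section~\ref{sec:scalar} treats the operators \eqref{eq:pde}. Section~\ref{sec:abstract}, which does not depend on section~\ref{sec:scalar}, contains the main proof and compares it with the earlier proofs in \cite{Arv94,BBL12,Ger21}. Section~\ref{sec:examples} examines the assumptions.

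\section{Two standard facts.}
\label{sec:facts}

We equip $V$ with the inner product $(u,v)_\B=\langle\B u,v\rangle$, whose norm $\|\cdot\|_\B$ is equivalent to the original one. The operator $\Z=\B^{-1}\A$ is bounded, and it is self-adjoint in this inner product because $(\Z u,v)_\B=\langle\A u,v\rangle$.

The first fact is the diagonalization of a symmetric matrix. Since $\bA_n$ is symmetric and $\bB_n$ is symmetric positive definite, $\bB_n^{-1}\bA_n$ has real eigenvalues $\lambda_1,\dots,\lambda_N$ and $\bB_n$-orthonormal eigenvectors. These are the coordinate vectors of a $\B$-orthonormal basis $e_1,\dots,e_N$ of $V_n$ satisfying
\begin{equation}\label{eq:eig}
(\Z v,e_i)_\B=\lambda_i\,(v,e_i)_\B\qquad\text{for all } v\in V_n .
\end{equation}

The second fact is the Lax--Milgram lemma, which also guarantees that $\B^{-1}$ exists. We include its usual proof.

\begin{lemma}[Lax--Milgram]\label{lem:LM}
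Let $\Q:V\to V$ be a bounded linear operator such that $(\Q v,v)_\B\ge\gamma\|v\|_\B^2$ for some $\gamma>0$ and all $v\in V$. Then $\Q$ has a bounded inverse.
\end{lemma}

\begin{proof}
For $t=\gamma/\|\Q\|_\B^2$, expanding the square gives $\|v-t\Q v\|_\B^2\le(1-t\gamma)\|v\|_\B^2$. Hence $\|\I-t\Q\|_\B<1$, and the Neumann series inverts $t\Q$.
\end{proof}

In particular, $\spec(\Z)$ is real. Indeed, if $\lambda=\alpha+\mathrm{i}\beta$ with $\beta\ne0$, then the commuting operators $\Z-\lambda\I$ and $\Z-\bar\lambda\I$ have the product $(\Z-\alpha\I)^2+\beta^2\I$, which is coercive and hence invertible.

\section{Scalar coefficients $k(x)$ and $g(x)$.}
\label{sec:scalar}

In this section $V=H_0^1(\Omega)$, the operators are given by \eqref{eq:pde}, and $r=k/g$. The two results below are stated in \cite{Ger21} for planar domains and positive $k$. They extend results obtained for $g=1$ in \cite{Nie09,Ger19}.

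\begin{theorem}[Spectrum of the operator; cf.~{\cite[Theorem~3.1]{Ger21}}]\label{th:operator}
Let $\Omega$ be bounded, open and connected, and let $k$ and $g$ be continuous on $\overline\Omega$, with $g>0$. Then
\[
\spec(\B^{-1}\A)=\Big[\min_{\overline\Omega}r,\ \max_{\overline\Omega}r\Big].
\]
\end{theorem}

\begin{theorem}[Pairing of the matrix eigenvalues; cf.~{\cite[Theorem~3.2]{Ger21}}]\label{th:matrix}
Let $k$ and $g$ be bounded and measurable, with $g$ uniformly positive, and let $\T_j$ be the support of $\phi_j$. Then there is a permutation $\pi$ such that the eigenvalues of $\bB_n^{-1}\bA_n$ satisfy
\[
\lambda_{\pi(j)}\in I_j:=\Big[\inf_{\T_j}r,\ \sup_{\T_j}r\Big],\qquad j=1,\dots,N.
\]
\end{theorem}

Our proof of Theorem~\ref{th:operator} condenses the one in \cite{Ger21}, which goes back to \cite[Theorem~3.1]{Nie09}. For Theorem~\ref{th:matrix}, the papers \cite{Ger19,Ger21} modify the coefficient locally, apply a matrix perturbation theorem, and then invoke Hall's theorem. We use instead a dimension count, as in the minimax principle, and Glover's greedy rule for matching points to intervals \cite{Glo67}. A different approach, which bounds the increasingly ordered eigenvalues and allows tensor coefficients, can be found in \cite{LPZ21}.

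Both proofs use one estimate. Let $c\in\mathbb{R}$, $\rho\ge0$ and $v\in V$, and suppose that $|r-c|\le\rho$ almost everywhere on the set where $\nabla v\neq0$. For $u=(\Z-c\I)v$, the Cauchy--Schwarz inequality gives
$\|u\|_\B^2=\int_\Omega(r-c)\,g\,\nabla v\cdot\nabla u\le\rho\|v\|_\B\|u\|_\B$. Thus
\begin{equation}\label{eq:local}
\|(\Z-c\I)v\|_\B\le\rho\,\|v\|_\B .
\end{equation}

\subsection*{Proof of Theorem \ref{th:operator}.}

We have $((\Z-\lambda\I)v,v)_\B=\int_\Omega(r-\lambda)\,g\,|\nabla v|^2$. So for a real $\lambda$ outside the interval, one of the operators $\pm(\Z-\lambda\I)$ is coercive, and $\lambda\notin\spec(\Z)$ by Lemma~\ref{lem:LM}.

If $\lambda$ is in the interval, then $r$ takes the value $\lambda$ on the connected set $\overline\Omega$. For every $\rho>0$ there is therefore a ball in $\Omega$ on which $|r-\lambda|\le\rho$. A nonzero smooth function supported in this ball satisfies \eqref{eq:local} with $c=\lambda$. Hence $\Z-\lambda\I$ has no bounded inverse. \qed

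\subsection*{Proof of Theorem \ref{th:matrix}.}

Eigenvalues and intervals are counted with multiplicity.

\begin{enumerate}
\item \emph{Every interval $K=[c-\rho,c+\rho]$, $\rho\ge0$, contains at least as many eigenvalues as it contains intervals $I_j$.}

Otherwise the span of $\{\phi_j:I_j\subset K\}$ contains some $v\neq0$ that is $\B$-orthogonal to all $e_i$ with $\lambda_i\in K$. This $v$ satisfies \eqref{eq:local}. But Bessel's inequality and \eqref{eq:eig} give
\[
\|(\Z-c\I)v\|_\B^2\ \ge\sum_{i:\,\lambda_i\notin K}(\lambda_i-c)^2(v,e_i)_\B^2\ >\ \rho^2\|v\|_\B^2 ,
\]
a contradiction.

\item \emph{Any $N$ points and $N$ compact intervals with this counting property can be paired so that each point lies in its interval.}

Take an interval $I_j=[a_j,b_j]$ with the least right endpoint. It contains one of the points, by the counting property. Pair it with the smallest such point $\mu$, and remove both. By induction, it suffices to show that the counting property survives.

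It could fail only for a $K=[a,b]$ that contains $\mu$ and some remaining interval, but does not contain $I_j$. Then $b\ge b_j$, and so $a_j<a\le\mu$. Before the removal, $[a_j,b]$ contained the same points as $K$, by the choice of $\mu$, and at least one more interval, namely $I_j$. Thus $K$ had a point to spare. \qed
\end{enumerate}

\section{Abstract setting.}
\label{sec:abstract}

We return to general $V$, $\A$ and $\B$. Once $V$ carries the inner product $(\cdot,\cdot)_\B$, the theorem below is the classical spectral inclusion for compressions of a bounded self-adjoint operator. The closest earlier proofs are the following.

\begin{itemize}
\item In \cite[section~4 and Appendix~A]{Ger21}, the discrete operators are extended to $V$ and shown to converge pointwise by means of C\'ea's lemma. Stable convergence and pointwise convergence of the resolvents at non-real points then give the result, following \cite[chapter~VIII, Theorem~1.14]{Kato}.

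\item Arveson \cite[Theorem~2.3]{Arv94} starts, as we do, from a gap in infinitely many matrix spectra. He bounds the discrete resolvents and extracts a limit by compactness in the weak operator topology. He then identifies this limit as an inverse, using the strong convergence of the compressions.

\item Boulton, Boussa\"{\i}d and Lewin \cite[Lemma~1 and Proposition~2]{BBL12}, who also treat unbounded operators, obtain approximate eigenvectors from Weyl's criterion. They approximate each of them from the discrete spaces, pass to a diagonal sequence, renormalize, project the residuals, and apply the residual bound for Hermitian matrices.
\end{itemize}

The square of the shifted operator, on which our proof rests, is also a familiar object. Davies and Plum \cite[section~4]{DP04} use its Rayleigh quotient on the discrete spaces to locate the spectrum without spurious eigenvalues.

\begin{theorem}[Spectral approximation]\label{th:main}
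Let $V$ be a real Hilbert space, and let $\A,\B:V\to V^{\#}$ be bounded self-adjoint linear operators, with $\B$ coercive. Let the finite dimensional subspaces $V_n$ satisfy \eqref{eq:approx}. Then, for every $\lambda\in\spec(\B^{-1}\A)$ and every $\varepsilon>0$, the matrix $\bB_n^{-1}\bA_n$ has an eigenvalue at distance less than $\varepsilon$ from $\lambda$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
Let $\lambda\in\mathbb{R}$ and put $\Sh=\Z-\lambda\I$. Suppose that, for infinitely many $n$, all eigenvalues of $\bB_n^{-1}\bA_n$ satisfy $|\lambda_i-\lambda|\ge\varepsilon$. For such $n$ and $v\in V_n$, Bessel's inequality and \eqref{eq:eig} give
\begin{equation}\label{eq:key}
(\Sh^2v,v)_\B=\|\Sh v\|_\B^2\ \ge\ \sum_{i=1}^N(\Sh v,e_i)_\B^2
=\sum_{i=1}^N(\lambda_i-\lambda)^2(v,e_i)_\B^2\ \ge\ \varepsilon^2\|v\|_\B^2 .
\end{equation}
The two ends of \eqref{eq:key} are continuous in $v$, and by \eqref{eq:approx} the union of these $V_n$ is dense. Hence $\Sh^2$ is coercive on $V$. By Lemma~\ref{lem:LM} it has a bounded inverse, and therefore so does $\Sh$. Thus $\lambda\notin\spec(\Z)$.
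\end{proof}

The finite dimensional content of \eqref{eq:key} is the classical residual bound, which also underlies \cite[Lemma~1]{BBL12}. The argument can be read as a streamlined contrapositive of the one given there. The saving lies in the passage to infinite dimension. The two ends of \eqref{eq:key} do not depend on $n$, so the inequality extends by continuity, and no projections or sequences of operators have to be introduced. Squaring then lets the lemma that defines $\B^{-1}$ do the work of Weyl's criterion, of weak compactness, or of resolvent convergence.

The pointwise convergence established in \cite[Theorem~4.2]{Ger21} was not needed above. For completeness we add the standard direct proof. Let $\A_n,\B_n:V_n\to V_n^{\#}$ be the operators represented by \eqref{eq:matrices}, and let $\Pi_n$ be the $\B$-orthogonal projection onto $V_n$.

\begin{proposition}[Pointwise convergence]\label{prop:pointwise}
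Under the assumptions of Theorem~\ref{th:main}, $\B_n^{-1}\A_n\Pi_nw\to\B^{-1}\A w$ for every $w\in V$.
\end{proposition}

\begin{proof}
For $u,v\in V_n$ we have $(\B_n^{-1}\A_nu,v)_\B=\langle\A u,v\rangle=(\Z u,v)_\B$. Hence $\B_n^{-1}\A_n\Pi_n=\Pi_n\Z\Pi_n$, and by \eqref{eq:approx}
\[
\|\Z w-\Pi_n\Z\Pi_nw\|_\B\le\|\Z w-\Pi_n\Z w\|_\B+\|\Z\|_\B\,\|w-\Pi_nw\|_\B\to0. \qedhere
\]
\end{proof}

\section{Examples.}
\label{sec:examples}

The approximation property is necessary if the conclusion of Theorem~\ref{th:main} is to hold for every coercive self-adjoint $\A$. Given $w$ with $\|w\|_\B=1$, define
\[
\langle\A u,v\rangle=(u,v)_\B+(u,w)_\B(v,w)_\B .
\]
Then $\Z w=2w$, while the largest eigenvalue of $\bB_n^{-1}\bA_n$ is
\[
1+\|\Pi_nw\|_\B^2=2-\|w-\Pi_nw\|_\B^2 .
\]
So the matrix eigenvalues approach the spectral point $2$ only if $\Pi_nw\to w$.

Self-adjointness of $\A$ cannot be omitted, as the shift example in \cite[section~1]{Arv94} shows. Take $V=\ell^2$ with $(\cdot,\cdot)_\B$ the usual inner product, let $\Z$ be $2\I$ plus the unilateral shift, and let $V_n$ be spanned by the first $n$ unit vectors. Then $\A=\B\Z$ is coercive and $\spec(\Z)$ is the disc $|\lambda-2|\le1$. Every Galerkin matrix is triangular, with the single eigenvalue $2$.

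Finally, Theorem~\ref{th:main} has no converse. The matrix eigenvalues may also accumulate outside the spectrum; see \cite[Example~1]{BBL12} and \cite[section~3]{DP04}.

\section{Conclusions and further work.}

The approximation theorem of \cite{Ger21} follows from the single chain of inequalities \eqref{eq:key}, density, and the Lax--Milgram lemma. The pairing theorem for scalar coefficients follows from the same use of Bessel's inequality, a local estimate, and a greedy matching.

Section~6 of \cite{Ger21} asks whether the abstract results extend to more general operators $\A$, such as those of saddle point problems. For bounded self-adjoint $\A$ and a coercive self-adjoint preconditioner they do, by Theorem~\ref{th:main} and Proposition~\ref{prop:pointwise}, with no discrete inf-sup condition. This can also be deduced from \cite[Theorem~2.3]{Arv94}. Without self-adjointness of $\A$, spectral approximation can fail. We have not addressed rates of convergence, or the conditions under which a given discretization of an indefinite problem is free of spurious eigenvalues.

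\begin{thebibliography}{9}

\bibitem{Arv94}
W.~Arveson.
\newblock $C^*$-algebras and numerical linear algebra.
\newblock {\em J. Funct. Anal.}, 122:333--360, 1994. arXiv:funct-an/9211002.

\bibitem{BBL12}
L.~Boulton, N.~Boussa\"{\i}d, and M.~Lewin.
\newblock Generalised Weyl theorems and spectral pollution in the Galerkin method.
\newblock {\em J. Spectr. Theory}, 2:329--354, 2012. Numbering as in arXiv:1011.3634.

\bibitem{DP04}
E.~B. Davies and M.~Plum.
\newblock Spectral pollution.
\newblock {\em IMA J. Numer. Anal.}, 24:417--438, 2004. Numbering as in arXiv:math/0302145.

\bibitem{Ger19}
T.~Gergelits, K.-A. Mardal, B.~F. Nielsen, and Z.~Strako\v{s}.
\newblock Laplacian preconditioning of elliptic PDEs: Localization of the eigenvalues of the discretized operator.
\newblock {\em SIAM J. Numer. Anal.}, 57:1369--1394, 2019.

\bibitem{Ger21}
T.~Gergelits, B.~F. Nielsen, and Z.~Strako\v{s}.
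\newblock Numerical approximation of the spectrum of self-adjoint continuously invertible operators.
\newblock arXiv:2103.00849, March 2021. All references are to this version.

\bibitem{Glo67}
F.~Glover.
\newblock Maximum matching in a convex bipartite graph.
\newblock {\em Naval Res. Logist. Quart.}, 14:313--316, 1967.

\bibitem{Kato}
T.~Kato.
\newblock {\em Perturbation Theory for Linear Operators}.
\newblock Springer-Verlag, Berlin, 1980.

\bibitem{LPZ21}
M.~Ladeck\'y, I.~Pultarov\'a, and J.~Zeman.
\newblock Guaranteed two-sided bounds on all eigenvalues of preconditioned diffusion and elasticity problems solved by the finite element method.
\newblock {\em Appl. Math.}, 66:21--42, 2021.

\bibitem{Nie09}
B.~F. Nielsen, A.~Tveito, and W.~Hackbusch.
\newblock Preconditioning by inverting the Laplacian: an analysis of the eigenvalues.
\newblock {\em IMA J. Numer. Anal.}, 29:24--42, 2009.

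\end{thebibliography}

\end{document}
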